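# On Spurious Memories in Dense and Sparse Modern Hopfield Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity theorems for modern Hopfield models guarantee that every stored pattern is close to a local minimum of the energy. We determine when the converse holds. For the softmax model with $M=e^{\alpha d}$ random unit patterns and inverse temperature $\beta=\lambda d$, $\lambda>1$, we prove a sharp transition at $\alpha=\frac12\log\lambda$. Below it, the energy has exactly $M$ local minima, and almost every query converges to one of them. Above it, there are at least $d^{(1/2-o(1))d}$ spurious minima, and a typical pattern that was never stored has one within a vanishing angle. The stored patterns themselves survive until $M$ is exponentially larger. We find the corresponding threshold for a general class of exponential-capacity energies. For a fixed separation function, such as any polynomial, we show that spurious minima exist as soon as $M\ge d^{1+\varepsilon}$. The quartic case answers a question of Ge and Ma on the landscape of tensor decomposition. In contrast, the sparse modern Hopfield model has no spurious minimum whenever it stores all its patterns.

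## 1 Introduction

We study when a modern Hopfield model recalls only what it has stored.

An associative memory places patterns at local minima of an energy and answers a query by descending that energy [Hopfield, 1982]. It can fail in two ways: a pattern may not be a minimum, or a minimum may not be a pattern. Minima of the second kind are *spurious memories*. In the classical model they already occur with three patterns [Amit et al., 1985].

Modern Hopfield models address the first failure. Polynomial energies store polynomially many patterns [Krotov and Hopfield, 2016], and exponential energies store exponentially many [Demircigil et al., 2017; Ramsauer et al., 2021; Lucibello and Mézard, 2024]. Hu et al. [2023] replace softmax by sparsemax and ask which benefits of sparsity can be proved. These analyses locate attractors near the stored patterns. From a general query, the dynamics is only known to approach some stationary point.

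Identifying the other minima involves three difficulties.

- **(C1) Spurious minima are collective.** At the temperatures that give exponential capacity, mixtures of a few patterns are unstable. The classical construction does not apply.
- **(C2) They are invisible at leading order.** They lie in a valley where the averaged energy is flat. Very small fluctuations create them.
- **(C3) They are not global minima.** One can minimize the energy away from the patterns, but the minimizer may then lie on the boundary of the allowed region.

We handle (C1) and (C2) by planting a well that is statistically undetectable. We handle (C3) by capping the contribution of each pattern and proving that no cap is active at the minimizer. This lets us answer the following question.

> How many patterns can a modern Hopfield model hold before it acquires false memories, and does sparsity change the answer?

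**Contributions.**

- We find the exact exponential load at which spurious memories appear in the softmax model (Theorem 3.1). Their number jumps there from zero to superexponential.
- We find this threshold for every smooth log-concave separation function at the exponential scale (Theorem 3.2).
- We prove that a fixed separation function has spurious memories at every load $d^{1+\varepsilon}\le M\le e^{o(d)}$, for all noisy subgaussian data (Theorem 3.3). The exponent $1$ is sharp for even powers (Corollary 3.3.1). This settles a question of Ge and Ma [2017].
- We show by an elementary argument that sparsemax has no regime in which full storage and false memories coexist (Theorem 2.1).

**Organization.** Section 2 defines the models and treats the sparse one. Section 3 states the thresholds for the dense models, and Section 4 concludes. Related works and limitations are in Appendix B, and complete proofs are in Appendix C.

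**Notations.** The patterns are the columns of $\Xi=(\xi_1,\dots,\xi_M)\in\mathbb R^{d\times M}$. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\sigma$ for its uniform probability measure, and
$$I(t)=-\tfrac12\log(1-t^2).$$
Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

## 2 Dense and Sparse Hopfield Models

### 2.1 Energies and Retrieval Dynamics

The **dense model** of Ramsauer et al. [2021] has states $x\in\mathbb R^d$, with
$$\mathcal H_{\rm Dense}(x)=\tfrac12\|x\|^2-\frac1\beta\log\sum_\mu e^{\beta\langle\xi_\mu,x\rangle},\qquad \mathcal T_{\rm Dense}(x)=\Xi\,{\rm Softmax}(\beta\Xi^{\mathsf T}x).$$

The **sparse model** of Hu et al. [2023] uses $\Psi(p)=\frac12(\|p\|^2-1)$ on the probability simplex:
$$\mathcal H_{\rm Sparse}(x)=\tfrac12\|x\|^2-\max_p\Big[\langle \Xi p,x\rangle-\frac{\Psi(p)}\beta\Big],\qquad \mathcal T_{\rm Sparse}(x)=\Xi\,{\rm Sparsemax}(\beta\Xi^{\mathsf T}x).$$
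We scale the conjugate term by $1/\beta$, so that $\nabla\mathcal H(x)=x-\mathcal T(x)$ in both models.

The **additive model** with separation function $F$ is the dense associative memory of Krotov and Hopfield [2016] with normalized states:
$$\mathcal H_F(y)=-\sum_\mu F(\langle\xi_\mu,y\rangle),\qquad y\in\mathbb S.$$

**Definition 2.1 (Spurious Memory).** A local minimum is *spurious* if its angle to every $\pm\xi_\mu$ is at least a positive constant independent of $d$.

**Overview of Theoretical Results.** The table shows the loads to leading order in the exponent.

| Model | All patterns stored at least up to | Spurious memories appear at |
|---|---|---|
| Quartic $F$ | $d^{2}$ [Ge and Ma, 2017] | $d$ |
| Softmax, $\beta=\lambda d$ | $(e\lambda)^{d/2}$ | $\lambda^{d/2}$ |
| Sparsemax, $\beta=\lambda d$ | $d^{d/4}$ | never, while all patterns are stored |

### 2.2 Landscape of the Sparse Model

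**Theorem 2.1 (Storage Excludes Spurious Memories).** Let the patterns be distinct unit vectors. They are all strict local minima of $\mathcal H_{\rm Sparse}$ if and only if
$$\beta\,(1-\langle\xi_\mu,\xi_\nu\rangle)>1\quad\text{for all }\mu\ne\nu.\tag{2.1}$$
In that case $\mathcal H_{\rm Sparse}$ has no other local minimum. For independent uniform patterns and $\beta\ge2$, condition (2.1) holds w.h.p. if $M=o\big((\beta/2)^{(d-1)/4}\big)$.

*Proof.* See Appendix C.1. ∎

The margin condition for exact storage is due to Santos et al. [2024]. What matters here is that the same condition removes all other minima. The next section shows that the dense models lack this property.

## 3 Fundamental Limits of Spurious-Free Capacity

We ask two questions about the dense models.

- **(A)** When the capacity is exponential, at what load do spurious memories appear?
- **(B)** What happens when the separation function does not sharpen with $d$?

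### 3.1 Exponential Capacity

For (A), the patterns are independent and uniform on $\mathbb S$, and $\frac1d\log M\to\alpha\in(0,\infty)$.

**Theorem 3.1 (Sharp Threshold for the Softmax Model).** Fix $\lambda>1$. Let $\beta=\lambda d$ and $\alpha_c=\frac12\log\lambda$. The following hold w.h.p. for $\mathcal H_{\rm Dense}$.

**(a)** If $\alpha<\alpha_c+\frac12$, every pattern has a local minimum within distance $e^{-cd}$. This minimum attracts the ball of radius $c$ around the pattern.

**(b)** If $\alpha<\alpha_c$, these $M$ points are the only local minima. The iterates of $\mathcal T_{\rm Dense}$ converge to one of them from Lebesgue-almost every query.

**(c)** If $\alpha>\alpha_c$, fix any $\varepsilon>0$. For all but a vanishing fraction of the directions $y\in\mathbb S$, there is a spurious minimum of norm $\sqrt{1-1/\lambda}+o(1)$ within angle $d^{-1/2+\varepsilon}$ of $y$. There are at least $d^{(1/2-\varepsilon)d}$ spurious minima.

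**Remark 3.1 (Coexistence).** For $\alpha_c<\alpha<\alpha_c+\frac12$, the model passes the usual tests: every pattern is retrieved with exponentially small error from a ball of constant radius. Yet true memories form a superexponentially small fraction of its local minima.

**Remark 3.2 (Memorization and Generalization).** A uniform direction is a fresh sample from the data distribution. Below $\alpha_c$, it is w.h.p. far from every minimum. Above $\alpha_c$, the model has a minimum in almost exactly that direction. Thus, for this ensemble, the first spurious minimum and the representation of unseen data occur at the same exponential load. Pham et al. [2025] observed a link between these two phenomena empirically.

The threshold comes from a criterion that is not specific to softmax. Let $g\in C^3[-1,1]$ satisfy $g'>0$ and $g''\le0$. Let $r\in(0,1)$ be the unique solution of
$$g'(r)(1-r^2)=r.\tag{3.1}$$
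Equivalently, $r$ maximizes $g-I$.

**Theorem 3.2 (General Separation Functions).** Let $F=e^{dg}$ and $\alpha_c=I(r)$. The following hold w.h.p. for $\mathcal H_F$.

**(a)** If $\alpha<\alpha_c+g(1)-g(r)$, every pattern has a local minimum within angle $d^{-1/2}$.

**(b)** If $\alpha<\alpha_c$, every local minimum is within angle $Cd^{-1/2}$ of a pattern.

**(c)** If $\alpha>\alpha_c$, fix any $\varepsilon>0$. All but a vanishing fraction of directions have a spurious minimum within angle $d^{-1/2+\varepsilon}$. There are at least $d^{(1/2-\varepsilon)d}$ spurious minima.

*Proof Sketch of Theorems 3.1 and 3.2.* To leading order, $y\mapsto F(\langle\xi,y\rangle)$ is subharmonic at overlaps below $r$ and superharmonic above $r$. A local minimum therefore needs substantial weight on patterns with overlap close to $r$ or larger. If $\alpha<I(r)$, each direction sees only boundedly many such patterns, and a mixture of so few is unstable.

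If $\alpha>I(r)$, we alter the distribution of the patterns around a hidden direction. We remove the closest patterns and increase the density of the next ones, which creates a well. The change costs $o(d\log d)$ in log-likelihood. The hidden direction has entropy of order $d\log d$, so the change is undetectable, and the original model has such a well too. The complete proofs are in Appendices C.2 and C.3. ∎

### 3.2 Fixed Separation Functions

For (B), we allow a general data distribution. The patterns are independent copies of $\xi=\zeta+\gamma$. Here $\gamma\sim N(0,{\rm Id})$, and $\zeta$ is any independent vector with $\|\langle\zeta,y\rangle\|_{\psi_2}\le C$ for all $y\in\mathbb S$. The choice $\zeta=0$ gives Gaussian patterns.

**Theorem 3.3 (Spurious Memories at Nearly Linear Load).** Fix a nonconstant $F\in C^2(\mathbb R)$ with $|F|+|F'|+|F''|\le e^{o(t^2)}$ as $|t|\to\infty$. Fix $\varepsilon>0$, and let $d^{1+\varepsilon}\le M\le e^{o(d)}$. Then w.h.p. $\mathcal H_F$ has a local minimum $y$ with
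$$\max_\mu\frac{|\langle\xi_\mu,y\rangle|}{\|\xi_\mu\|}\le C\sqrt{\frac{\log M}{d}}=o(1).$$
If $F,F',F''$ grow polynomially, the lower bound on $M$ can be relaxed to $M\ge d\log^Cd$.

*Proof Sketch.* Truncate $F$ and consider the near-minimizers of the truncated energy. If they formed a set of large Gaussian width, a few additional patterns would lower the minimum substantially. Exchangeability of the patterns forbids this. The set is therefore narrow, and no single pattern can pull the minimizer into the truncated range. The complete proof is in Appendix C.4. ∎

**Corollary 3.3.1 (Polynomial Memories).** Let $F(t)=t^p$ with $p\ge4$ even, and take Gaussian patterns. If $M=o(d)$, then w.h.p. every local minimum is within angle $o(1)$ of some $\pm\xi_\mu$. If $d\log^Cd\le M\le e^{o(d)}$, then w.h.p. there is a spurious minimum.

**Remark 3.3 (The Question of Ge and Ma).** For $p=4$, the function $-\mathcal H_F$ is the standard objective for overcomplete tensor decomposition. For $d^{1+\varepsilon}<M<d^{2-\varepsilon}$ and any small fixed $\delta>0$, Ge and Ma [2017] prove that it has exactly $2M$ local maxima above the level $3(1+\delta)M$, all close to components. They ask whether there are spurious local maxima below that level. Corollary 3.3.1 shows that there are, throughout their range.

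## 4 Conclusion

Storage capacity overstates how many patterns a dense Hopfield model can hold without false memories. For softmax the gap is exponential, and we determine the correct exponent. For even powers of fixed degree, the spurious-free capacity is linear in the dimension up to logarithmic factors. For sparsemax, storing all the patterns already excludes false memories. This benefit of sparsity does not depend on how the temperatures of the two models are matched.

# Appendix

## A Nomenclature Table

| Symbol | Description |
|---|---|
| $d,\ M,\ \alpha$ | Dimension, number of patterns, limit of $\frac1d\log M$ |
| $\beta,\ \lambda$ | Inverse temperature, and $\beta/d$ |
| $F,\ g$ | Separation function, and its exponent when $F=e^{dg}$ |
| $r$ | Critical overlap, defined by (3.1) |
| $n(t)$ | $M$ times the density of $\langle\xi,y\rangle$ for $\xi\sim\sigma$ |
| $\Lambda(t)$ | $g'(t)[g'(t)(1-t^2)-t]$, positive for $t<r$ and negative for $t>r$ |
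| $w(A)$ | Gaussian width $\mathbb E\sup_{y\in A}\lvert\langle\gamma,y\rangle\rvert$ |

## B Related Works and Limitations

**Modern Hopfield Models.** The closest work is that of Lucibello and Mézard [2024], who compute storage thresholds and basin sizes through the random energy model. Part (a) of Theorems 3.1 and 3.2 is a version of their storage criterion, included to establish coexistence. Ramsauer et al. [2021] describe metastable averages of similar patterns, and Schimmenti and Ciarchi [2026] study bifurcations of equilibria. Hoover et al. [2025] introduce a compactly supported kernel to obtain new minima alongside exactly stored patterns. Theorem 3.1 shows that softmax also has this behavior once an exponentially small storage error is allowed. To our knowledge, no sharp threshold for spurious minima was known in these models.

**Gaussian Mixtures.** For unit patterns, the minima of $\mathcal H_{\rm Dense}$ are the modes of a Gaussian mixture. Designed mixtures can have more modes than components [Carreira-Perpiñán and Williams, 2003; Edelsbrunner et al., 2013]. The number of modes is always finite [Améndola and Rodriguez, 2026]. For random data, Geshkovski et al. [2024] count modes in one dimension, and Biroli and Mézard [2024] study pointwise fluctuations in high dimension.

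**Methods.** Harmonicity was used to exclude spurious memories by Bachmann et al. [1987]. Quiet planting comes from Achlioptas and Coja-Oghlan [2008] and Krzakala and Zdeborová [2009]. We also use leave-one-out analysis [El Karoui et al., 2013], the comparison of two system sizes from the cavity method [Aizenman et al., 2003], and the mass-shifting argument of Motzkin and Straus [1965]. Ge and Ma [2017] and Maillard et al. [2020] study related landscapes through expected numbers of critical points. An expectation alone does not show that a minimum exists with high probability.

### B.1 Limitations

We prove that spurious minima exist, but we do not estimate their basins or show that a random query reaches one. We give no matching upper bound on their number and do not treat $\alpha=\alpha_c$. The count in Theorems 3.1 and 3.2 uses the rotational symmetry of the data. Its error terms decay slowly, so it says little about small $d$. Finally, sparsity is not the only remedy: at a given load, raising $\lambda$ above $e^{2\alpha}$ also removes the spurious minima.

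## C Proofs of Main Text

The standard results that we use are stated in Appendix D.

### C.1 Theorem 2.1

Put $J(p)=-\frac12\|\Xi p\|^2+\Psi(p)/\beta$. Then $\mathcal H_{\rm Sparse}(\Xi p)\le J(p)$ for every $p$ in the simplex. A local minimum $x$ satisfies $x=\Xi p$ with $p={\rm Sparsemax}(\beta\Xi^{\mathsf T}x)$, and equality holds at this $p$.

Suppose $\xi_\mu$ is a strict local minimum. It is an extreme point of the unit ball, so $p=e_\mu$. We have
$$J((1-s)e_\mu+se_\nu)-J(e_\mu)=s(1-s)\big(1-\langle\xi_\mu,\xi_\nu\rangle-1/\beta\big).$$
This must be positive for small $s>0$, which gives (2.1).

Conversely, assume (2.1). Near $\xi_\mu$ the $\mu$th score exceeds every other score by more than $1$. Sparsemax then equals $e_\mu$, and the energy is $\frac12\|x-\xi_\mu\|^2$ plus a constant.

Now suppose that a local minimum has $p_\mu,p_\nu>0$ with $\mu\ne\nu$. The function $s\mapsto J(p+s(e_\mu-e_\nu))$ has second derivative $2/\beta-\|\xi_\mu-\xi_\nu\|^2<0$. Hence there are points of lower energy arbitrarily close, a contradiction.

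For random patterns, Lemma D.1 bounds the probability that (2.1) fails by $M^2(2/\beta)^{(d-1)/2}$. ∎

### C.2 Parts (a) and (b) of Theorems 3.1 and 3.2

**Lemma C.1.** Let $g$ be continuous and strictly increasing, with $\alpha+\max(g-I)<g(1)$. Then w.h.p., for all $\mu$,
$$\sum_{\nu\ne\mu}e^{dg(\langle\xi_\nu,\xi_\mu\rangle)}\le e^{dg(1)-cd}.$$

*Proof.* Fix $\tau\in(0,1)$ with $I(\tau)>2\alpha$. W.h.p. all pairwise overlaps are at most $\tau$. Condition on $\xi_\mu$ and discard the terms with larger overlap. The remaining terms are independent and lie in $[0,e^{dg(\tau)}]$. Their total mean $m$ is at most $e^{d(\alpha+\max(g-I)+o(1))}$. By Chernoff's bound, their sum exceeds $2m+d^2e^{dg(\tau)}$ with probability at most $e^{-d^2}$. Take a union bound over $\mu$. ∎

**Lemma C.2.** Let $r\in(0,1)$ and $\alpha<I(r)$. There are constants $\eta\in(0,r/2)$ and $k$ such that w.h.p. every cap $\{\langle\cdot,y\rangle\ge r-\eta\}$, $y\in\mathbb S$, contains at most $k$ patterns.

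*Proof.* Choose $\eta$ with $\alpha<I(r-2\eta)$, and take an $\eta$-net of $\mathbb S$ of size $e^{Cd}$. The cap of level $r-2\eta$ at a net point contains $k$ or more patterns with probability at most $e^{-ckd}$. Take $k$ large. ∎

**Theorem 3.1(a).** Since $1-t\ge(1-t^2)/2$,
$$\lambda(1-t)+I(t)\ge\min_{u>0}\tfrac12(\lambda u-\log u)=\alpha_c+\tfrac12.$$
So Lemma C.1 applies to $g(t)=\lambda t$. Let $p={\rm Softmax}(\beta\Xi^{\mathsf T}x)$. On a ball of small constant radius around $\xi_\mu$ we obtain $1-p_\mu\le e^{-cd}$.

The Jacobian of $\mathcal T_{\rm Dense}$ is $\beta\,{\rm Cov}_p(\xi)$, whose norm is at most $4\beta(1-p_\mu)$. Thus $\mathcal T_{\rm Dense}$ is a contraction of this ball, with image within $2e^{-cd}$ of $\xi_\mu$. Its fixed point is a local minimum, because $\nabla^2\mathcal H_{\rm Dense}={\rm Id}-\beta\,{\rm Cov}_p(\xi)$. ∎

**Theorem 3.1(b).** Let $r=\sqrt{1-1/\lambda}$, so that $I(r)=\alpha_c$. Let $x$ be a fixed point with $\beta\,{\rm Cov}_p(\xi)\preceq{\rm Id}$. Taking traces gives $\beta(1-\|x\|^2)\le d$. Hence
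$$\sum_\mu p_\mu\langle\xi_\mu,x/\|x\|\rangle=\|x\|\ge r.$$
The cap of Lemma C.2 around $x/\|x\|$ therefore has $p$-mass at least $\eta$, and some $p_\mu\ge\eta/k$. The covariance bound gives $\beta p_\mu\|\xi_\mu-x\|^2\le1$. So $x$ lies in the ball of part (a) and is its unique fixed point.

Every other fixed point has a Jacobian eigenvalue above $1$ and is not a local minimum. The patterns affinely span $\mathbb R^d$ almost surely, so the Jacobian is everywhere invertible. Also $\nabla^2\mathcal H_{\rm Dense}\preceq{\rm Id}$. Lemma D.4 now gives the convergence statement. ∎

**Theorem 3.2(a).** Within angle $d^{-1/2}$ of $\xi_\mu$, Lemma C.1 bounds the sum of the other terms by $e^{dg(1)-cd+C\sqrt d}$. The $\mu$th term equals $e^{dg(1)}$ at the center and is at most $e^{dg(1)-c}$ on the boundary. So there is a local minimum inside. ∎

**Theorem 3.2(b).** Let $y$ be a local minimum, $t_\mu=\langle\xi_\mu,y\rangle$, and $p_\mu\propto e^{dg(t_\mu)}$ a probability vector. Along the geodesic with unit tangent $v$, the second-order condition reads
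$$\sum_\mu p_\mu\Big[\big(dg'(t_\mu)^2+g''(t_\mu)\big)\langle\xi_\mu,v\rangle^2-g'(t_\mu)t_\mu\Big]\le0.\tag{C.1}$$
Averaging over $v$ gives $\sum_\mu p_\mu\Lambda(t_\mu)\le C/d$. The function $\Lambda$ is bounded, and $\Lambda\ge c$ on $[-1,r-\eta]$. By Lemma C.2, some $\mu$ has $t_\mu\ge r-\eta$ and $p_\mu\ge c$. Choosing $v$ in the direction of $\xi_\mu$ in (C.1) gives $1-t_\mu^2\le C/d$. ∎

### C.3 Part (c) of Theorems 3.1 and 3.2

Let $g$ and $r$ be as in (3.1), let $\alpha>I(r)$, and let $b=(1+o(1))d$. Fix $y_0\in\mathbb S$ and $R=d^{-1/2+\varepsilon/4}$, where we may assume $\varepsilon<1/2$. Steps 1–5 show that w.h.p.
$$f(y)=\sum_\mu e^{bg(\langle\xi_\mu,y\rangle)}$$
has a local maximum within angle $2R$ of $y_0$. Step 6 treats the softmax energy, and Step 7 counts the minima.

We use the parameters
$$\ell=\tfrac12\log\log d,\qquad K=\frac{d\log d}{\ell},\qquad a=\frac{\ell^{3/4}}{\sqrt{\log d}}.$$
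They satisfy
$$de^\ell\ll K\ll d\log d,\qquad K^{-1/2}\ll a/\sqrt d,\qquad \ell^2/a^2\gg\log d.\tag{C.2}$$

**Step 1: Normalization.** Fix $\eta>0$ so small that $I(r+2\eta)<\alpha$ and $2g'(r+2\eta)>I'(r+2\eta)$. This is possible because $g'(r)=I'(r)>0$. Put $s(t)=bg(t)-s_0$, and choose $s_0>bg(r+2\eta)$ so that
$$\int_{s\le0}e^{2s}n\,dt=K.\tag{C.3}$$
Such an $s_0$ exists: the integral is continuous in $s_0$, is at least $e^{cd}$ at $s_0=bg(r+2\eta)$, and tends to zero as $s_0\to\infty$.

We claim that
$$\int_{t\le r+\eta}e^{2s}n\,dt\le e^{-cd}K,\qquad\int_{s>0}e^sn\,dt\le CK,\qquad Z:=\int e^sn\,dt\ge e^{cd}.\tag{C.4}$$
These follow from $(\log n)'=-(d-3)I'$ and the monotonicity of $g'$ and $I'$.

- The logarithmic derivative of $e^{2s}n$ is at least $cd$ on $(-1,r+2\eta]$. Shifting $t$ by $\eta$ gives the first bound.
- The logarithmic derivative of $e^sn$ is at most $-cd$ on $[r+\eta/2,1)$. If $\{s>0\}=(t_0,1]$ is nonempty, the second integral is therefore at most $Cn(t_0)/d$. Restricting (C.3) to $[t_0-1/d,t_0]$ gives $K\ge cn(t_0)/d$.
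- Shifting by $\eta/2$ gives $\int_{t>r+\eta}e^sn\,dt\le e^{-cd}Z$. The left side is at least $K/2$, by (C.3) and the first bound.

**Step 2: Quiet planting.** Let $\theta\ge1$ be a constant to be fixed in Step 4. Define
$$h=\theta e^s\mathbf 1_{s\le0}-\mathbf 1_{s>0},\qquad \psi=\min(e^s,1),\qquad\bar h=\frac1M\int hn\,dt.$$
Then $|h|\le\theta\psi$ and $\int\psi^2n\,dt\le CK$. Hence $\bar h^2\le CK/M\to0$.

For $z\in\mathbb S$, let $Q_z$ be the law under which the patterns are independent with $\sigma$-density $(1+h(\langle\xi,z\rangle))/(1+\bar h)$. Let $\mathcal L_z$ be its likelihood ratio with respect to the original law. By independence,
$$\mathbb E\,\mathcal L_z\mathcal L_{z'}\le\exp\Big(2\theta^2M\int\psi(\langle\xi,z\rangle)\,\psi(\langle\xi,z'\rangle)\,d\sigma\Big).$$

Suppose $z$ and $z'$ are at angle $2\vartheta\le2R$. Since $\log\psi$ is concave, the integrand is at most $\psi(t\cos\vartheta)^2$, where $t$ is the overlap of $\xi$ with their midpoint on $\mathbb S$. Moreover,
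$$n(\tau/\cos\vartheta)\le n(\tau)\,e^{-(d-3)\tau^2\vartheta^2/2},$$
with $n=0$ outside $[-1,1]$. Substitute $\tau=t\cos\vartheta$, split the integral at $r+\eta$, and use (C.4). This gives
$$\mathbb E\,\mathcal L_z\mathcal L_{z'}\le\exp\big(CK(e^{-cd\vartheta^2}+e^{-cd})\big).\tag{C.5}$$

Let $z,z'$ be independent and uniform in the cap of angular radius $R$ around $y_0$. If $\vartheta\ge(\log d)/\sqrt d$, the right side of (C.5) is $1+o(1)$. The opposite event has probability at most $(C\log d/(R\sqrt d))^{d-1}\le e^{-cd\log d}$. On that event the right side is at most $e^{CK}$.

By (C.2), the average $\mathcal L$ of $\mathcal L_z$ over the cap thus satisfies $\mathbb E(\mathcal L-1)^2\to0$. **It therefore suffices to prove that, w.h.p. under $Q_z$, the required local extremum exists within angle $R$ of $z$.** Steps 3–6 take place under $Q_z$. By symmetry, their estimates are uniform in $z$.

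**Step 3: A capped function.** Write $\xi=tz+\sqrt{1-t^2}\,u$, where $u$ is a uniform unit vector orthogonal to $z$ and independent of $t$. Abbreviate $s=s(t)$. Under $Q_z$,
$$s\le0,\qquad M\,\mathbb Ee^{2s}\le CK.\tag{C.6}$$

Let $B$ be the closed cap of angular radius $a/\sqrt d$ around $z$. For $y\in B$ and a unit vector $v\perp y$, put
$$\Delta=s(\langle\xi,y\rangle)-s(t),\qquad G=\sqrt d\,\langle u,y^\perp/\|y^\perp\|\rangle,\qquad G'=\sqrt d\,\langle u,v\rangle.$$
Here $y^\perp$ is the component of $y$ orthogonal to $z$, and $G=0$ if $y=z$. The variables $G$ and $G'$ are subgaussian with absolute constants, and
$$|\Delta|\le Ca(1+|G|),\qquad\big|\sqrt d\,\langle\xi,v\rangle-\sqrt{1-t^2}\,G'\big|\le a.\tag{C.7}$$

Fix a smooth function $\chi$ that equals the exponential on $(-\infty,0]$ and is constant on $[1,\infty)$. Define
$$D=\ell+|s|/2,\qquad\phi(\xi,y)=e^{s+D}\chi(\Delta-D),\qquad\Phi(y)=\sum_\mu\phi(\xi_\mu,y).$$
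If $\Delta\le D$, then $\phi(\xi,y)=e^{s(\langle\xi,y\rangle)}$, the corresponding term of $e^{-s_0}f$. Note that $s+D=\ell+s/2\le\ell$. Since $D^2\ge\ell^2+\ell|s|$, for each fixed $c>0$ we have
$$M\,\mathbb Ee^{-cD^2/a^2}\le CKe^{-c\ell^2/a^2}=o(1).\tag{C.8}$$

**Step 4: Strong concavity.** We show that w.h.p. the second derivative of $\Phi$ along every unit-speed geodesic in $B$ is at most $-dK$.

Let $X$ be $1/d$ times the second derivative of $\phi(\xi,\cdot)$ at $y$ in direction $v$. With $t_y=\langle\xi,y\rangle$,
$$X=e^{s+D}\Big[\chi''(\Delta-D)\frac{b^2}dg'(t_y)^2\langle\xi,v\rangle^2+\chi'(\Delta-D)\frac bd\big(g''(t_y)\langle\xi,v\rangle^2-g'(t_y)t_y\big)\Big].$$
Write $X=X_0+Y$, where
$$X_0=e^s\Big[\frac{b^2}{d^2}g'(t)^2(1-t^2)G'^2-\frac bdg'(t)t\Big].$$
By (C.7),
$$|Y|\le Ce^s(1+G'^2)\big(a+\min(1,|\Delta|)\,e^{\min(\Delta_+,D)}\big).\tag{C.9}$$

*The mean.* Let $X^\infty$ be defined as $X$, with $\chi=\exp$. The bound (C.9), with $D=\infty$, holds for $X^\infty-X_0$ at every $t\in[-1,1]$. Therefore
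$$\mathbb E_u X^\infty=e^s(\Lambda(t)+o(1))$$
uniformly. Also $\int X^\infty d\sigma=0$, because $\int e^{s(\langle\xi,y\rangle)}d\sigma$ does not depend on $y$. Using (C.3), (C.4), and $\Lambda\le-c$ on $[r+\eta,1]$, we get
$$M\,\mathbb EX^\infty=\frac1{1+\bar h}\int h\,e^s(\Lambda+o(1))\,n\,dt\le(-c_0\theta+C_0)K.$$
The constants $c_0,C_0$ do not depend on $\theta$. Fix $\theta$ so that the right side is at most $-3K$.

The variables $X$ and $X^\infty$ agree unless $\Delta>D$, and both are bounded by $Ce^{s+\Delta}(1+G'^2)$. Cauchy–Schwarz in $u$, together with (C.7) and (C.8), gives $M\,\mathbb E|X-X^\infty|=o(1)$. So $M\,\mathbb EX\le-2K$. It remains to show that the fluctuations are $o(K)$, uniformly in $(y,v)$.

*Fluctuations of $X_0$.* On unit vectors $v$, the variable $X_0$ is a quadratic form that does not depend on $y$. By (C.6), $M\,\mathbb E|X_0|^k\le k!\,C^kK$ for $k\ge2$. Bernstein's inequality on a $\frac14$-net of size $9^d$ bounds the centered sum by $C(\sqrt{Kd}+d)=o(K)$.

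*Splitting $Y$.* Let $\delta=\ell^{-2}$, and call a pattern *heavy* if $s\ge-4\ell$. Let $\omega:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $[-2,2]$. Set
$$Y_2=Y\,\mathbf 1_{\rm heavy}\,\omega(\Delta/\delta),\qquad Y_1=Y-Y_2.$$

*Fluctuations of $Y_1$.* If $Y_1\ne0$, then either $|\Delta|\le2\delta$ or $e^{s+D}\le e^{-\ell}$. In both cases (C.9) gives $|Y_1|\le C\delta(1+G'^2)$. Use this bound for $k-2$ factors and (C.9) for the other two. Cauchy–Schwarz in $u$ then yields
$$M\,\mathbb E|Y_1|^k\le k!\,(Ca^2K)(C\delta)^{k-2},\qquad k\ge2.$$
The gradient of $Y_1$ in $(y,v)$ is bounded by $d^Ce^{s+\min(\Delta_+,D)}$, and
$$M\,\mathbb Ee^{k(s+\min(\Delta_+,D))}\le CKe^{(k-2)\ell}.\tag{C.10}$$
Lemma D.2 therefore bounds the centered sum of the $Y_1$, uniformly, by
$$C\big(a\sqrt{Kd\log d}+\delta d\log d+1\big)=CK\big(a\sqrt\ell+1/\ell\big)+C=o(K).$$

*Fluctuations of $Y_2$.* By (C.9),
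$$|Y_2|\le Ce^\ell(1+G'^2)\,\mathbf 1_{\rm heavy}\,\mathbf 1_{|\Delta|>\delta}.$$
By (C.6), the expected number of heavy patterns is at most $CKe^{8\ell}$. Hence $M\,\mathbb E|Y_2|\le CKe^{9\ell-c\delta^2/a^2}=o(K)$. Also, w.h.p. there are at most $de^{11\ell}$ heavy patterns.

Condition on all the overlaps $t_\mu$, and put $J=\lfloor d/\ell^2\rfloor$. There are $e^{O(d/\ell)}$ sets of at most $J$ heavy patterns. By Lemma D.1, w.h.p. every such set $S$ satisfies
$$\sum_{\mu\in S}d\,\langle u_\mu,e\rangle^2\le Cd\qquad\text{for all }e\in\mathbb S.\tag{C.11}$$
If $|\Delta|>\delta$, then $|G|\ge c\delta/a$ by (C.7). Since $J\delta^2/a^2\gg d$, inequality (C.11) shows that fewer than $J$ heavy patterns have $|\Delta|>\delta$ at any $y\in B$. A second use of (C.11), with $e=v$, gives $\sum_\mu|Y_2(\xi_\mu)|\le Ce^\ell d=o(K)$. This proves the concavity claim.

**Step 5: No cap is active.** The vectors $\nabla\phi(\xi_\mu,z)$ are independent and centered. So (C.6) gives $\mathbb E\|\nabla\Phi(z)\|^2\le Cd^2K$. Let $y^*$ maximize $\Phi$ on $B$. By Step 4 and (C.2), w.h.p.
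$${\rm dist}(y^*,z)\le\frac{2\|\nabla\Phi(z)\|}{dK}=o(a/\sqrt d).$$
Thus $y^*$ is interior, and
$$\Phi(y^*)-\Phi(y)\ge\tfrac12dK\,{\rm dist}(y,y^*)^2\qquad\text{for }y\in B.\tag{C.12}$$

Let $y^\mu$ maximize $\Phi-\phi(\xi_\mu,\cdot)$ on $B$, chosen as a measurable function of the other patterns. Each $\phi(\xi_\mu,\cdot)$ is $Cde^\ell$-Lipschitz, so
$$\Phi(y^*)-\Phi(y^\mu)\le\phi(\xi_\mu,y^*)-\phi(\xi_\mu,y^\mu)\le Cde^\ell\,{\rm dist}(y^\mu,y^*).$$
With (C.12), this gives ${\rm dist}(y^\mu,y^*)\le Ce^\ell/K=o(1/d)$ for all $\mu$.

The point $y^\mu$ is independent of $\xi_\mu$. By (C.7), (C.8) and a union bound, w.h.p. $\Delta_\mu(y^\mu)\le D_\mu-1$ for all $\mu$. Each $\Delta_\mu$ is $Cd$-Lipschitz. Hence $\Delta_\mu\le D_\mu$ for all $\mu$ on a cap $B^*\subset B$ of angular radius $c/d$ around $y^*$.

On $B^*$ we have $\Phi=e^{-s_0}f$. So $y^*$ is a strict local maximum of $f$. Taking $b=d$ gives the local minimum needed for Theorem 3.2.

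**Step 6: The radial direction for softmax.** Let $r=\sqrt{1-1/\lambda}$. For $\rho>0$, consider the probability density proportional to $e^{\beta\rho t}n(t)$. By Laplace's method, its mean tends to the solution $m\in(0,1)$ of $m/(1-m^2)=\lambda\rho$. This solution exceeds $\rho$ when $\rho<r$ and is below $\rho$ when $\rho>r$.

So there are radii $r_d\to r$ at which the mean is exactly $r_d$. At these radii, $\beta$ times the variance tends to
$$\frac\lambda{I''(r)}=\frac{1-r^2}{1+r^2}<1.$$
Apply Steps 1–5 with $g(t)=\lambda rt$ and $b=dr_d/r$. Then (3.1) holds, and $bg(t)=\beta r_dt$.

For $j=0,1,2$, let $S_j(y)=\sum_\mu\langle\xi_\mu,y\rangle^j\phi(\xi_\mu,y)$. By Lemma D.2 and (C.10), w.h.p. $|S_j-\mathbb ES_j|\le d^2$ on $B$. As in Step 4, capping changes the mean by $o(1)$, and the term $h$ in the planted density contributes $O(K)$. Thus, uniformly on $B$,
$$S_j(y)=\frac1{1+\bar h}\int t^je^sn\,dt+O(d^2).\tag{C.13}$$

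Write $E(\rho,y)=\mathcal H_{\rm Dense}(\rho y)$. Its first $\rho$-derivative is $\rho$ minus the softmax mean of $\langle\xi_\mu,y\rangle$. Its second is $1$ minus $\beta$ times the softmax variance, and its third is $O(\beta^2)$. For $y\in B^*$, equation (C.13) and $Z\ge e^{cd}$ give
$$|\partial_\rho E(r_d,y)|\le Cd^2/Z,\qquad\partial_\rho^2E(r_d,y)\ge c.$$
Combine these bounds with (C.12) and $\Phi\le2Z$. For $y\in B^*$ and $|\rho-r_d|\le d^{-3}$,
$$E(\rho,y)-E(r_d,y^*)\ge\frac{cK}Z{\rm dist}(y,y^*)^2-\frac{Cd^2}Z|\rho-r_d|+c(\rho-r_d)^2.$$
If $y\in\partial B^*$, the right side is at least $cK/(d^2Z)-Cd^4/Z^2>0$. If $|\rho-r_d|=d^{-3}$, it is at least $cd^{-6}-C/Z>0$. So $\mathcal H_{\rm Dense}$ has a local minimum in the interior of this region.

**Step 7: Counting.** Return to the original law. By Step 2, w.h.p. there is a local minimum within angle $2R$ of $y_0$, of norm $r+o(1)$ in the softmax case. Fix $\tau\in(0,1)$ with $I(\tau)>\alpha$. W.h.p. $|\langle\xi_\mu,y_0\rangle|\le\tau$ for all $\mu$, so this minimum is spurious.

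The failure probability does not depend on $y_0$. By Fubini's theorem and Markov's inequality, w.h.p. the directions $y_0$ that fail have measure $o(1)$. A cap of angular radius $2R$ has measure at most $(2R)^{d-1}$. The number of spurious minima is therefore at least $\frac12(2R)^{-(d-1)}\ge d^{(1/2-\varepsilon)d}$. ∎

### C.4 Theorem 3.3 and Corollary 3.3.1

Let $T=C_1\sqrt{\log M}$, where $C_1$ is a large constant. Multiply $F$ by a smooth cutoff to obtain $\tilde F$, equal to $F$ on $[-T-1,T+1]$ and zero outside $[-T-2,T+2]$. Let $L$ be the least integer that is at least $\log M$ and bounds $|\tilde F|$, $|\tilde F'|$ and $|\tilde F''|$.

We have $L=M^{o(1)}$, and $L\le\log^CM$ under polynomial growth. Put $k=L^{12}$. In both cases of the theorem,
$$k\sqrt{d/M}\to0.\tag{C.14}$$
Define $U_j(y)=\sum_{\mu\le j}\tilde F(\langle\xi_\mu,y\rangle)$ and $P(y)=\mathbb E\tilde F(\langle\xi,y\rangle)$.

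**Lemma C.3.** For large $d$, every compact $A\subset\mathbb S$ with $w(A)\ge6$ satisfies $\mathbb E\max_A(U_k-kP)\ge5L$.

*Proof.* Put $W=U_k-kP$ and $\rho=L^{-4}$. For any $y\in\mathbb S$, we have $|\langle\zeta,y\rangle|\le C$ with probability at least $1/2$. Since $F$ is nonconstant on some fixed interval, it follows that
$$\mathbb E\,{\rm Var}\big(\tilde F(\langle\xi,y\rangle)\mid\zeta\big)\ge c,\qquad\mathbb E|\tilde F'(\langle\xi,y\rangle)|\ge c.\tag{C.15}$$

*Case 1: some $y,y'\in A$ have $|\langle y,y'\rangle|\le1-\rho^2$.* Functions of two standard Gaussians with correlation $q$ have correlation at most $|q|$, as their Hermite expansions show. Condition on $\zeta$ and use (C.15). It follows that $\tilde F(\langle\xi,y\rangle)-\tilde F(\langle\xi,y'\rangle)$ has variance at least $c\rho^2$.

So $S=W(y)-W(y')$ is a centered sum with $\mathbb ES^2\ge ck\rho^2=cL^4$ and summands bounded by $4L$. Hence $\mathbb ES^4\le4(\mathbb ES^2)^2$. By Hölder's inequality,
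$$\mathbb E\max_AW\ge\tfrac12\mathbb E|S|\ge\tfrac14(\mathbb ES^2)^{1/2}\ge cL^2\ge5L.$$

*Case 2: there is no such pair.* Then $A$ is a union of two compact sets of diameter at most $3\rho$. One of them, $A'$, has $w(A')\ge3$. Fix $y_0\in A'$. Let $\kappa=\mathbb E\max_{y\in A'}\langle\gamma^\perp,y\rangle$, where $\gamma^\perp$ is a standard Gaussian vector in $y_0^\perp$. Since $w(A')\le1+2\kappa$, we have $\kappa\ge1$.

Write $\xi_i=b_i+u_i$, where $u_i$ is the component of the Gaussian noise orthogonal to $y_0$. Then $u_i$ is independent of $b_i$, and $t_i=\langle\xi_i,y_0\rangle$ depends only on $b_i$. Write $(\tilde F'(t_i))_{i\le k}=N\,(c_i)_{i\le k}$ with $N\ge0$ and $\sum_ic_i^2=1$. By (C.15), $\mathbb EN\ge c\sqrt k$.

With an independent $\gamma^\perp$, set
$$G=\kappa^{-1}\sum_ic_iu_i+\sqrt{1-\kappa^{-2}}\,\gamma^\perp,\qquad\hat y\in\operatorname*{argmax}_{y\in A'}\langle G,y\rangle.$$
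The vector $G$ is standard Gaussian in $y_0^\perp$ and independent of $(b_i)$. Given $(b_i)$, the vector $u_i-c_iG/\kappa$ is centered Gaussian, independent of $G$, with covariance at most the identity. The Gaussian Poincaré inequality gives ${\rm Var}\langle G,\hat y\rangle\le9\rho^2$. Therefore
$$\mathbb E\big[\langle u_i,\hat y\rangle\mid(b_i)\big]=c_i,\qquad\mathbb E\big[\langle u_i,\hat y\rangle^2\mid(b_i)\big]\le2c_i^2+9\rho^2.$$
Also $\mathbb E\langle b_i,\hat y-y_0\rangle^2\le C\rho^2$, by independence.

Let $\xi_i'=b_i+u_i'$, with fresh copies $u_i'$ of $u_i$. These vectors are independent of $\hat y$, so
$$\mathbb EW(\hat y)=\mathbb E\sum_i\big[\tilde F(\langle\xi_i,\hat y\rangle)-\tilde F(\langle\xi_i',\hat y\rangle)\big].$$
Expand both terms to first order at $t_i$. The linear terms in $b_i$ cancel, those in $u_i'$ have mean zero, and those in $u_i$ contribute $\mathbb EN$. Bounding the remainders with $|\tilde F''|\le L$ gives
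$$\mathbb EW(\hat y)\ge\mathbb EN-CL(1+k\rho^2)\ge cL^6-CL^5\ge5L.\qquad∎$$

**Proof of Theorem 3.3.** Let $\Gamma=\sup_{\mathbb S}|U_M-MP|$. Symmetrization and the contraction principle give $\mathbb E\Gamma\le CL\sqrt{Md}$. Put $m_j=\mathbb E\max U_j$ and $P^*=\max P$.

The function $U_{M+k}$ is $(M+k)/M$ times the average of its subsums with $M$ terms. Hence $m_{M+k}\le(1+k/M)m_M$, and
$$m_{M+k}-m_M\le k\big(P^*+\mathbb E\Gamma/M\big).\tag{C.16}$$

Let $A=\{y:U_M(y)\ge\max U_M-4L\}$. On $A$ we have $P\ge P^*-(2\Gamma+4L)/M$. Condition on the first $M$ patterns. If $w(A)\ge6$, apply Lemma C.3 to the next $k$ patterns. Otherwise, evaluate $U_{M+k}$ at a maximizer of $U_M$. Taking expectations gives
$$m_{M+k}-m_M\ge k\Big(P^*-\frac{2\mathbb E\Gamma+4L}M\Big)+L\,\mathbb P\big(w(A)\ge6\big).$$
Comparing with (C.16) and using (C.14), we obtain
$$\mathbb P\big(w(A)\ge6\big)\le Ck\sqrt{d/M}\to0.$$

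Let $y^*$ maximize $U_M$. Let $A_\mu$ be the set on which the sum without its $\mu$th term is within $2L$ of its own maximum. Each term oscillates by at most $2L$, so
$$y^*\in A_\mu\subset A\qquad\text{for every }\mu.$$
The single event $w(A)<6$ therefore controls all the sets $A_\mu$. Since $A_\mu$ is independent of $\xi_\mu$, Lemma D.3 gives
$$\mathbb P\Big(\max_\mu|\langle\xi_\mu,y^*\rangle|>T\Big)\le\mathbb P\big(w(A)\ge6\big)+2Me^{-cT^2}\to0$$
when $C_1$ is large.

Outside this event, $U_M=-\mathcal H_F$ near $y^*$. So $y^*$ is a local minimum of $\mathcal H_F$. Finally, the Gaussian noise ensures that $\|\xi_\mu\|\ge\sqrt d/2$ for all $\mu$, except with probability $Me^{-cd}=o(1)$. ∎

**Proof of Corollary 3.3.1.** The second claim is Theorem 3.3. For the first, put $A=\Xi/\sqrt d$. Since $M=o(d)$, w.h.p. $\|A^{\mathsf T}A-{\rm Id}\|=o(1)$.

Let $y$ be a local minimum, $t=A^{\mathsf T}y$, and $f=\sum_\mu t_\mu^p$. Then $f>0$, because a nonzero, nonnegative analytic function has no local maximum at a zero. Let $t_1$ be the coordinate of largest modulus. The second-order condition in the direction of the first pattern gives
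$$(p-1)\,t_1^{p-2}\big(1+o(1)-t_1^2\big)\le f\le(1+o(1))\,t_1^{p-2}.$$
So $t_1^2\ge\frac23-o(1)$, and $t_\mu^2\le\frac13+o(1)$ for $\mu\ne1$.

The first-order condition is $A\,(t_\mu^{p-1})_\mu=fy$. Multiplying by $A^{\mathsf T}$ gives $\sum_\mu t_\mu^2(t_\mu^{p-2}-f)^2=o(1)$. It follows that $f=t_1^{p-2}+o(1)$ and $\sum_{\mu\ne1}t_\mu^2=o(1)$. Then also $f=t_1^p+o(1)$, so $t_1^2=1+o(1)$. ∎

## D Auxiliary Theoretical Background

**Lemma D.1 (The Sphere; see Vershynin [2018], Chapters 3–4).** Let $\xi\sim\sigma$ and $y\in\mathbb S$.

- The overlap $\langle\xi,y\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$.
- For $\tau\in[0,1]$, $\mathbb P(\langle\xi,y\rangle\ge\tau)\le(1-\tau^2)^{(d-1)/2}$.
- The variable $\sqrt d\,\langle\xi,y\rangle$ is subgaussian with an absolute constant.
- For $J\le d$ independent copies, $\|\sum_{i\le J}\xi_i\xi_i^{\mathsf T}\|\le C$ with probability at least $1-2e^{-d}$.

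Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] concerns independent variables with $\sum_\mu\mathbb E|Y_\mu|^k\le k!\,V\kappa^{k-2}$ for all $k\ge2$. It states that their centered sum is at most $C(\sqrt{Vu}+\kappa u)$ in modulus, with probability at least $1-2e^{-u}$.

**Lemma D.2 (Uniform Bernstein Bound).** Let $B$ be the cap of Appendix C.3. Let $Y(\xi;y,v)$ be $C^1$ on $\{(y,v):y\in B,\ v\in\mathbb S,\ v\perp y\}$. Suppose that, at every point and for all $k\ge2$,
$$M\,\mathbb E|Y|^k\le k!\,V\kappa^{k-2},\qquad M\,\mathbb E\|\nabla Y\|^k\le d^{Ck}.$$
Then w.h.p. the centered sum of $M$ independent copies is bounded uniformly by $C(\sqrt{Vd\log d}+\kappa d\log d+1)$.

*Proof.* The parameter set has $2^{-j}$-nets of size $e^{Cjd}$. On the net with $j_0=\lceil C'\log d\rceil$, Bernstein's inequality and a union bound give the first two terms.

Two parameters at distance $\epsilon$ are joined by a path of length at most $C\epsilon$. Apply Minkowski's inequality along the path, and then Bernstein's inequality. For $u\ge1$, the increment of the centered sum is at most $d^C\epsilon u$ with probability at least $1-2e^{-u}$. Chaining over the finer nets contributes at most $\sum_{j\ge j_0}d^C2^{-j}jd$. This is at most $1$ when $C'$ is large. ∎

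**Lemma D.3 (Talagrand's Comparison; Vershynin [2018], Section 8.6).** Suppose $\|\langle\xi,y\rangle\|_{\psi_2}\le C$ for all $y\in\mathbb S$. Then there is a constant $C'$ such that, for every $A\subset\mathbb S$ and $u>0$,
$$\mathbb P\Big(\sup_{y\in A}|\langle\xi,y\rangle|>C'(w(A)+u)\Big)\le2e^{-u^2}.$$

**Lemma D.4 (Convergence and Saddle Avoidance).** Let $\mathcal H$ be real analytic on $\mathbb R^d$ with $\nabla^2\mathcal H\preceq{\rm Id}$, and let $\mathcal T(x)=x-\nabla\mathcal H(x)$. Each step lowers $\mathcal H$ by at least $\frac12\|\nabla\mathcal H\|^2$, so every bounded orbit converges to a fixed point [Absil et al., 2005]. Suppose also that the Jacobian of $\mathcal T$ is everywhere invertible. Then the points whose orbit converges to a fixed point with a Jacobian eigenvalue of modulus above $1$ form a Lebesgue-null set [Lee et al., 2019].
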